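\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\circum}{circ}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The order of convergence of the centralized circumcentered-reflection method for arbitrary affine hulls}}
\author{Claude}
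\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The centralized circumcentered-reflection method (cCRM) finds a common point of two closed convex sets $X,Y\subset\re^n$. For sets with intersecting relative interiors and $\mathcal C^2$ relative boundaries, Bello-Cruz proved Q-quadratic convergence when $\aff X=\aff Y$, and when $Y$ is an affine subspace meeting the interior of $X$. We determine the worst-case order for every pair of affine hulls. It is always $2$, $\sqrt2$ or $1$. If $\aff Y\subseteq\aff X$, the iterates converge Q-quadratically with constant at most $\max(\kappa_X,\kappa_Y)/(2\omega)$, where $\kappa_X,\kappa_Y$ are the boundary curvatures and $\omega$ is the error-bound modulus at the limit. When $\dim(X\cap Y)\ge2$, no other position of the hulls guarantees even superlinear convergence. For $\aff X\subsetneq\aff Y$ the method is two-step quadratic, and its R-order can be exactly $\sqrt2$. For hulls that are not nested it can be linear with a rate arbitrarily close to one. When $\dim(X\cap Y)\le1$, exactly three further families of hulls guarantee the quadratic rate. The positive results have superlinear versions for $\mathcal C^1$ boundaries.

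\medskip\noindent
\textbf{Keywords:} Convex feasibility $\cdot$ circumcentered-reflection method $\cdot$ order of convergence $\cdot$ affine hull $\cdot$ principal angles.

\medskip\noindent\textbf{MSC:} 49M27 $\cdot$ 65K05 $\cdot$ 90C25.
\end{abstract}

\section{Introduction}\label{sec:intro}

Circumcenters of reflections were first used in~\cite{BBS} to speed up the Douglas--Rachford method on subspaces. Behling, Bello-Cruz, Iusem and Santos~\cite{BBIS} adapted the idea to any two intersecting closed convex sets $X,Y\subset\re^n$. Their centralized method, cCRM, is the iteration $z^{k+1}=T(z^k)$, where
\begin{equation}\label{eq:step}
\begin{gathered}
x=P_X(z),\quad w=P_Y(x),\quad p=P_X(w),\quad c=\tfrac12(w+p),\quad q=P_Y(c),\\
T(z)=\circum\{c,\,2p-c,\,2q-c\}.
\end{gathered}
\end{equation}
Here $P_C$ is the projection onto $C$, and the circumcenter of three points is the point of their affine hull equidistant from them. Since $P_X(c)=p$, the last two vertices are the reflections of $c$ in $X$ and $Y$.

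The sequence converges to some $\bar z\in X\cap Y$. It does so superlinearly if $X\cap Y$ has interior points and both boundaries are smooth~\cite[Theorem~3.13]{BBIS}. Superlinear rates for variants of the method appear in~\cite{Barros,GBH}. The link between supporting half-spaces and Newton's method, which underlies these results, was exploited for other projection algorithms by Pang~\cite{Pang}.

Write $\partial C$ for the \emph{relative} boundary of $C$. Following Bello-Cruz~\cite{BC}, we consider these hypotheses:
\begin{enumerate}[leftmargin=4em,nosep]
\item[(H1)] $\ri X\cap\ri Y\ne\emptyset$;
\item[(H2)] for each $C\in\{X,Y\}$, either $\bar z\in\ri C$, or $\partial C$ is a $\mathcal C^1$ hypersurface of $\aff C$ near $\bar z$;
\item[(H2$'$)] the same, with $\mathcal C^2$ in place of $\mathcal C^1$.
\end{enumerate}
Under (H2$'$), let $\kappa_C$ be the largest principal curvature of $\partial C$ at $\bar z$, taken to be zero if $\bar z\in\ri C$ or $\dim C=1$. Put $\kappa=\max(\kappa_X,\kappa_Y)$, and let $\omega$ be the error-bound modulus~\eqref{eq:EB}. The closest earlier result is the following.

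\begin{theorem}[{\cite[December version, Theorems~3.1 and~4.1, Remark~3.2]{BC}}]\label{thm:old}
Assume \textup{(H1)} and \textup{(H2$'$)}. If $\aff X=\aff Y$, or if $Y$ is an affine subspace meeting the interior of $X$, then $\dist(z^k,X\cap Y)\to0$ Q-quadratically, with asymptotic constant at most $\kappa/(2\omega)$.
\end{theorem}

The constant obtained there for $\norm{z^k-\bar z}$ is $\kappa/\omega$, and for two full-dimensional sets (H1) may be replaced by $\omega>0$. The April version of~\cite{BC} treated equal hulls, with constant $2\kappa/\omega$, and posed the case $\aff X\ne\aff Y$ as an open problem.

In both cases of Theorem~\ref{thm:old} the iterates stay in $\aff X\cap\aff Y$. For general hulls they leave it. A normal vector to a lower-dimensional set mixes a normal to its relative boundary with a normal to its hull, and the proportions of this mixture are not controlled by curvature.

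We solve the problem for all pairs of hulls. Let $U$ and $V$ be the direction spaces of $\aff X$ and $\aff Y$. Put $W=U\cap V$ and $m=\dim W$, so that $m=\dim(X\cap Y)$ under (H1). Let $\Theta$ be the set of distinct principal angles between $U$ and $V$ that lie in $(0,\pi/2)$. We divide the ordered pairs $(U,V)$ into three types.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{clcl}
\toprule
Type & Condition & Worst-case order & Theorems\\
\midrule
I & (a) $V\subseteq U$, or & $2$ & \ref{thm:main}\\
  & (b) $m=0$ and $|\Theta|\le1$, or & & \ref{thm:low}\\
  & (c) $m=1$ and $\Theta=\emptyset$, or & & \ref{thm:low}\\
  & (d) $m=1$ and $\dim U=\dim V=2$ & & \ref{thm:low}\\
II & $U\subsetneq V$ and $\dim U\ge2$ & $\sqrt2$ & \ref{thm:two}, \ref{thm:sqrt}\\
III & all other pairs & $1$ & \ref{thm:linear}\\
\bottomrule
\end{tabular}
\end{center}

The orders refer to all sets with the given hulls satisfying (H1) and (H2$'$). Order $2$ means that every sequence converges at least Q-quadratically, finite termination included. For type II every sequence is two-step quadratic, and each such pair of hulls carries an example that is not superlinear and has R-order exactly $\sqrt2$. For type III the linear convergence guaranteed by~\cite[Theorem~3.10]{BBIS} cannot be improved. Thus the quadratic conclusion of Theorem~\ref{thm:old} extends to type I and to no other pair of hulls.

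Theorem~\ref{thm:main} covers both cases of Theorem~\ref{thm:old} and gives the constant $\kappa/(2\omega)$ for the iterates as well as for their distances to $X\cap Y$. Its proof rests on a sign property (Lemma~\ref{lem:extra}): once a step uses a normal to $\partial Y$, the circumcenter cannot fall on the inner side of the corresponding tangent hyperplane. The analogous property for $X$ holds only up to a second-order error, and this error produces the order $\sqrt2$.

Section~\ref{sec:prelim} collects background. Section~\ref{sec:main} proves the positive results, and Section~\ref{sec:examples} gives the matching examples and an application.

\section{Preliminaries}\label{sec:prelim}

We write $N_C$ for the normal cone, $K^\circ$ for the polar of a cone, and $t_+=\max(t,0)$. Under (H1) we have $\ri(X\cap Y)=\ri X\cap\ri Y$ and $N_{X\cap Y}=N_X+N_Y$ \cite[Theorem~6.5, Corollary~23.8.1]{Rock}. The pair is also boundedly linearly regular~\cite{BBL}, so that
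\begin{equation}\label{eq:EB}\tag{EB}
\omega\coloneqq\liminf_{v\to\bar z,\ v\notin X\cap Y}
\frac{\max\{\dist(v,X),\dist(v,Y)\}}{\dist(v,X\cap Y)}>0 .
\end{equation}

\begin{lemma}[{\cite[Lemmas~2.2 and~2.3, Theorem~2.10]{BBIS}}]\label{lem:back}
The operator $T$ is well defined and fixes each point of $X\cap Y$. In~\eqref{eq:step}, either $T(z)=c\in X\cap Y$ or $c\notin X\cup Y$. Every cCRM sequence converges to a point of $X\cap Y$ and is Fej\'er monotone: $\norm{z^{k+1}-s}\le\norm{z^k-s}$ for all $s\in X\cap Y$.
\end{lemma}

A sequence \emph{terminates} if it reaches $X\cap Y$. Otherwise put $r_k=\norm{z^k-\bar z}$. The convergence is \emph{superlinear} if $r_{k+1}=o(r_k)$, \emph{Q-quadratic} if $r_{k+1}=O(r_k^2)$, and \emph{two-step quadratic} if $r_{k+2}=O(r_k^2)$. The last property implies that $\log(1/r_k)$ grows at least like $2^{k/2}$, that is, R-order at least $\sqrt2$.

Until the end of Section~\ref{sec:main} we fix a nonterminating sequence, assume (H1) and (H2), and translate so that $\bar z=0$. Then $\aff X=U$ and $\aff Y=V$. For $C\in\{X,Y\}$ write $V_C=\aff C$. For $y\in\partial C$ near $0$, let $\nu_C(y)\in V_C$ be the outer unit normal, so that
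\[
N_C(y)=V_C^\perp+\re_+\nu_C(y).
\]
Put $\bar\nu_C=\nu_C(0)$ if $0\in\partial C$, and $\bar\nu_C=0$ otherwise. In both cases $\scal{\bar\nu_C}{\cdot}\le0$ on $C$. We set
\[
a=\bar\nu_X,\qquad b=\bar\nu_Y,\qquad T_C=V_C\cap\bar\nu_C^\perp,
\]
and, with $\sup\emptyset=0$,
\[
\eps(t)=\sup\{\norm{\nu_C(y)-\bar\nu_C}: C\in\{X,Y\},\ y\in\partial C,\ \norm y\le t\},
\qquad \eps_k=\eps(2r_k).
\]
The sequence $\eps_k$ is nonincreasing and tends to zero. Under (H2$'$), $\eps_k=O(r_k)$.

\begin{lemma}[Boundary estimates]\label{lem:bd}
Let $C\in\{X,Y\}$, and let $y\in\partial C$ and $v\in\re^n$ have norm at most $t$, with $t$ small.
\begin{enumerate}[\upshape(i),nosep]
\item Both $|\scal{\bar\nu_C}{y}|$ and $|\scal{\nu_C(y)}{y}|$ are at most $\eps(t)\norm y$.
\item $\dist(v,C)\le\dist(v,V_C)+(\scal{\bar\nu_C}{v}+\eps(t)\norm v)_+$.
\item $\norm{P_Cv-P_{T_C}v}\le(-\scal{\bar\nu_C}{v})_++2\eps(t)\norm v$.
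\item Assume \textup{(H2$'$)} and $0\in\partial C$. Then $\nu_C(y)=\bar\nu_C+H_Cy+o(\norm y)$ for a symmetric operator with $0\preceq H_C\preceq\kappa_C\Id$. Moreover, as $t\to0$,
\begin{align*}
\dist(v,C)&\le(\tfrac12\kappa_C+o(1))\norm{v-y}^2&&\text{if }v\in V_C,\ \scal{\nu_C(y)}{v-y}=0,\\
\scal{\nu_C(y)}{y-v}&\le(\tfrac12\kappa_C+o(1))\norm{v-y}^2&&\text{if }v\in\partial C.
\end{align*}
\end{enumerate}
Parts \textup{(ii)} and \textup{(iii)} also hold when $0\in\ri C$.
\end{lemma}

\begin{proof}
Part (i) follows from $\scal{\bar\nu_C}{y}\le0\le\scal{\nu_C(y)}{y}$.

Since $P_C=P_CP_{V_C}$, it suffices to prove (ii) and (iii) for $v\in V_C$. Both are clear if $v\in C$. Otherwise $v=y'+s\nu_C(y')$ with $y'=P_Cv$ and $s,\norm{y'}\le\norm v$. Then $s\le\scal{\nu_C(y')}{v}$, which gives (ii). For (iii), use $\norm{P_{T_C}(v-y')}\le s\eps(t)$ and $\norm{y'-P_{T_C}y'}\le\eps(t)\norm{y'}$.

For (iv), the signed distance to $\partial C$ in $V_C$ is $\mathcal C^2$ near $0$. Its gradient on $\partial C$ is $\nu_C$, and the eigenvalues of its Hessian $H_C$ at $0$ are zero and the principal curvatures~\cite[Section~14.6]{GT}. Its value at $v$ is therefore $\scal{\nu_C(y)}{v-y}+\frac12\scal{H_C(v-y)}{v-y}+o(\norm{v-y}^2)$, and the claims follow.
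\end{proof}

The first displayed inequality in (iv) is the curvature estimate of~\cite{BC}. The next fact belongs to the directional asymptotics of Fej\'er sequences studied by Bauschke, Krishan Lal and Wang~\cite{BKW}.

\begin{lemma}[Direction of approach]\label{lem:fejer}
Let $S$ be a set containing $0$ such that $\scal us\le0$ for all $u\in N_{X\cap Y}(0)$ and $s\in S$. Then $\dist(z^k,S)/r_k\to1$. In particular this holds for $S=X\cap Y$.
\end{lemma}

\begin{proof}
For $s\in X\cap Y$, Fej\'er monotonicity gives $\norm s\le\norm{z^k-s}$, that is, $2\scal{z^k}{s}\le r_k^2$. So every cluster point $u$ of $z^k/r_k$ lies in $N_{X\cap Y}(0)$. Now use $\scal u{z^k}\le\dist(z^k,S)\le r_k$ along convergent subsequences.
\end{proof}

\section{Superlinear and quadratic convergence}\label{sec:main}

All statements below concern large $k$, and implied constants do not depend on $k$. We use the notation~\eqref{eq:step} for the step from $z=z^k$, write $r=r_k$ and $\eps=\eps_k$, and mark the points of the next step by a superscript $+$. The points $x,w,p,c,q,z^+$ have norm at most $r$. Since $c\notin X\cup Y$, there are unit vectors $n_X\in N_X(p)$, $n_Y\in N_Y(q)$ and numbers $t_X,t_Y>0$ with
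\begin{equation}\label{eq:normals}
w-c=c-p=t_Xn_X,\qquad c-q=t_Yn_Y,\qquad w-q=t_Xn_X+t_Yn_Y.
\end{equation}
Put $\chi=-\scal{n_X}{n_Y}$.

\begin{lemma}[One step]\label{lem:step}
\leavevmode
\begin{enumerate}[\upshape(i),nosep]
\item $t_Y\le\chi t_X$, $\ 0<\chi<1$, and $\scal{n_X}{x-w}\le-2t_X$.
\item With $\lambda=(t_X+\chi t_Y)/(1-\chi^2)$ and $\mu=(t_Y+\chi t_X)/(1-\chi^2)$,
\[
z^+=c-\lambda n_X-\mu n_Y=p-\mu(n_Y+\chi n_X)=q-\lambda(n_X+\chi n_Y).
\]
In particular, $z^+-p\perp n_X$ and $z^+-q\perp n_Y$.
\item $\norm{v-z^+}^2+\norm{z^+-s}^2\le\norm{v-s}^2$ for $v\in\{w,c,p,q\}$ and $s\in X\cap Y$.
\item Put $n'=(x-w)/\norm{x-w}$, $\rho=\lambda/t_X\ge1$ and $\rho'=\mu/\norm{x-w}$. Then
\begin{align}
z^+&=q+\rho P_{n_Y^\perp}(q-w),\label{eq:Yform}\\
z^+&=p+\rho' P_{n_X^\perp}(p-x)+\eta,\qquad \eta=\mu P_{n_X^\perp}(n'-n_Y).\label{eq:Xform}
\end{align}
\item $\mu\le\lambda=O(t_X)$, and hence $\rho,\rho'=O(1)$.
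\end{enumerate}
Parts \textup{(i)--(iv)} hold for any step with $c\notin X\cup Y$.
\end{lemma}

\begin{proof}
The first and last inequalities in (i) restate $\scal{n_Y}{w-q}\le0$ and $\scal{n_X}{x-p}\le0$. If $\chi=1$, the supporting half-spaces of $X$ at $p$ and of $Y$ at $q$ would be disjoint.

The circumcenter lies in $c+\spn\{n_X,n_Y\}$ and on the bisectors $p+n_X^\perp$ and $q+n_Y^\perp$. This means $\lambda-\chi\mu=t_X$ and $\mu-\chi\lambda=t_Y$, which gives (ii).

In (iii), $v-z^+$ is a nonnegative combination of $n_X$ and $n_Y$. Both vectors have nonpositive inner product with $s-z^+$, and (iii) follows. Part (iv) follows from (ii), because
\[
P_{n_Y^\perp}(w-q)=t_X(n_X+\chi n_Y),\qquad P_{n_X^\perp}(x-p)=\norm{x-w}P_{n_X^\perp}n'.
\]

Finally, (iii) and~\eqref{eq:EB} give
\[
\lambda\sqrt{1-\chi^2}=\norm{q-z^+}\le\norm{c-z^+}\le\dist(c,X\cap Y)\le2t_X/\omega .
\]
As $\lambda\ge t_X/(1-\chi^2)$, we get $\sqrt{1-\chi^2}\ge\omega/2$ and then $\lambda\le4t_X/\omega^2$. By (i), $\mu\le\lambda$ and $\norm{x-w}\ge2t_X$.
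\end{proof}

Formulas~\eqref{eq:Yform} and~\eqref{eq:Xform} describe the step as an extrapolation along a chord of one of the sets. We call the step \emph{flat at $C$} if $n_C\perp V_C$, and \emph{oblique at $C$} otherwise.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $(C,y,y',\varrho)$ be $(Y,w,q,\rho)$ or $(X,x,p,\rho')$. Put
\[
\zeta=y'+\varrho P_{n_C^\perp}(y'-y),\qquad D=-\scal{\bar\nu_C}{y}\ge0,
\]
and suppose that $\norm\zeta\le2r$. If the step is oblique at $C$, then $y'\in\partial C$, and we set
\[
\nu=\nu_C(y'),\qquad\sigma=\scal\nu{n_C}\in(0,1],\qquad\delta=\scal\nu{y'-y}\ge0 .
\]
If it is flat, we set $\sigma=\delta=0$. Then:
\begin{enumerate}[\upshape(i),nosep]
\item $\zeta=y'+\varrho(y'-y)-\varrho\sigma\delta\,n_C$ and $\delta\le D+2\eps r$;
\item $\dist(\zeta,C)=O(D+\eps r)$, and $D\le\eps r$ if $y\in\partial C$;
\item if the step is oblique at $C$, then $\scal\nu{\zeta-y'}\ge0$;
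\item either $\zeta\in C$ or $P_C\zeta\in\partial C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the oblique case $P_{V_C}n_C=\sigma\nu$. Hence $\scal{n_C}{y'-y}=\sigma\delta$ and $\delta\le\scal{\bar\nu_C}{y'-y}+2\eps r\le D+2\eps r$. This proves (i), the flat case being immediate.

By (i), $\dist(\zeta,V_C)\le\varrho\sigma\delta$. Also $\scal{\bar\nu_C}{\zeta}\le\varrho D$, because $\scal{\bar\nu_C}{y'}\le0\le\scal{\bar\nu_C}{n_C}$. So (ii) follows from Lemma~\ref{lem:bd}(i),(ii).

For (iii), part (i) gives $\scal\nu{\zeta-y'}=\varrho\delta(1-\sigma^2)$. In the oblique case this implies $P_{V_C}\zeta\notin\ri C$, and in the flat case $\zeta\in V_C$. Either way (iv) holds.
\end{proof}

\begin{theorem}[Q-quadratic convergence]\label{thm:main}
Let $X,Y\subset\re^n$ be closed and convex with $\aff Y\subseteq\aff X$, and let $(z^k)$ be a nonterminating cCRM sequence with limit $\bar z$. Under \textup{(H1)} and \textup{(H2)}, $r_{k+1}=O(\eps_kr_k)$, so the convergence is superlinear. Under \textup{(H1)} and \textup{(H2$'$)},
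\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac{\norm{z^{k+1}-\bar z}}{\norm{z^k-\bar z}^2}
=\limsup_{k\to\infty}\frac{\dist(z^{k+1},X\cap Y)}{\dist(z^k,X\cap Y)^2}
\le\frac{\max(\kappa_X,\kappa_Y)}{2\omega}.
\end{equation}
\end{theorem}

\begin{proof}
The equality in~\eqref{eq:rate} follows from Lemma~\ref{lem:fejer}. All points of the step lie in $U$. Hence $p\in\partial X$, $n_X=\nu_X(p)$ and $a\ne0$. Since
\[
\scal a{z^+}\le\scal a{z^+-p}=\scal{a-n_X}{z^+-p}\le\eps r,
\]
Lemma~\ref{lem:bd}(ii) gives $\dist(z^+,X)\le2\eps r$. Under (H2$'$), Lemmas~\ref{lem:bd}(iv) and~\ref{lem:step}(iii) give
\begin{equation}\label{eq:distX}
\dist(z^+,X)\le(\tfrac12\kappa_X+o(1))\norm{z^+-p}^2\le(\tfrac12\kappa_X+o(1))r^2 .
\end{equation}
By~\eqref{eq:EB} and Lemma~\ref{lem:fejer}, it is enough to show that
\begin{equation}\label{eq:goal}
\dist(z^+,Y)=O(\eps r)\quad\text{and, under (H2$'$),}\quad \dist(z^+,Y)\le(\tfrac12\kappa+o(1))r^2 .
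\end{equation}
We do so except in the last subcase, where we obtain~\eqref{eq:rate} directly.

Use Lemma~\ref{lem:extra} with $C=Y$, so that $\zeta=z^+$. By~\eqref{eq:normals},
\begin{align}
\delta+\sigma t_Y&=-t_X\scal\nu{n_X}&&\text{in an oblique step},\label{eq:obl}\\
z^+-w&=-(1+\rho)t_XP_Vn_X&&\text{in a flat step}.\label{eq:flat}
\end{align}

\emph{Case 1: $b=0$ or $\scal ab>0$.} The step is flat, because $q\in\ri Y$ if $b=0$, and by~\eqref{eq:obl} otherwise. So $z^+\in V$. Suppose that $z^+\notin Y$. Then $y=P_Yz^+\in\partial Y$, so $b\neq0$, and
\[
0<\scal{\nu_Y(y)}{z^+-y}\le\scal{\nu_Y(y)}{z^+-w}.
\]
The right side is negative by~\eqref{eq:flat}. Hence $z^+\in Y$.

\emph{Case 2: $\scal ab<0$.} If $w\in\partial Y$, then $\scal{\nu_Y(w)}{c-w}=-t_X\scal{\nu_Y(w)}{n_X}>0$. Thus $P_Vc\notin Y$, and the step is oblique. Next, suppose that the step is oblique. The vector $z^+-x^+$ is zero or a positive multiple of $\nu_X(x^+)$, so Lemma~\ref{lem:extra}(iii) gives
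\[
\scal\nu{x^+-q}\ge\scal\nu{z^+-q}\ge0 .
\]
Therefore $P_Vx^+\notin\ri Y$ and $w^+\in\partial Y$. These two implications leave two possibilities.

In the first, all late steps are flat and have $w\in\ri Y$. Then $z^+\in V$ and $w^+=P_Vx^+$. So $\dist(z^+,Y)\le\norm{P_V(z^+-x^+)}\le\dist(z^+,X)$, which gives~\eqref{eq:goal}.

In the second, all late steps are oblique and have $w\in\partial Y$. Lemma~\ref{lem:extra}(ii) gives the first part of~\eqref{eq:goal}. Assume (H2$'$). The point $\tilde z=q+\rho(q-w-\delta\nu)$ lies in $V\cap(q+\nu^\perp)$, and $\norm{z^+-\tilde z}=\rho\delta\norm{\nu-\sigma n_Y}\le\rho\delta$. The two inequalities of Lemma~\ref{lem:bd}(iv) yield
\[
\dist(z^+,Y)\le\dist(\tilde z,Y)+\rho\delta\le(\tfrac12\kappa_Y+o(1))(\rho^2+\rho)\norm{q-w}^2 .
\]
As $\delta=O(\norm{q-w}^2)$, we also have
\[
r\ge\norm{z^+-w}\ge(1+\rho)\norm{P_{n_Y^\perp}(q-w)}=(1+\rho)(1-o(1))\norm{q-w}.
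\]
The second part of~\eqref{eq:goal} follows.

\emph{Case 3: $b\ne0$ and $\scal ab=0$.} Put $\Lambda=\lambda+t_X=O(r)$, so that $w-z^+=\Lambda n_X+\mu n_Y$. Using~\eqref{eq:obl} and $\scal bw\le0\le\scal b{n_Y}$, we get
\begin{equation}\label{eq:orth}
\delta+\sigma t_Y\le2\eps t_X,\qquad \dist(z^+,V)\le\rho\sigma\delta,\qquad
\scal b{z^+}\le\Lambda|\scal b{n_X-a}| .
\end{equation}
With Lemma~\ref{lem:bd}(ii), this proves the first part of~\eqref{eq:goal}. Assume (H2$'$) from now on. We already know that $z^+=O(r^2)$. Put $a_0=P_Va$, $\alpha=\norm{a_0}$ and $\gamma=\sqrt{1-\alpha^2}$. Here $\alpha>0$, because $\scal as<0$ for $s\in\ri X\cap Y$.

Suppose first that $\gamma=0$. Then $\scal a{n_Y}=\scal a{P_Vn_Y}\to0$, so $\chi\to0$. Lemma~\ref{lem:step} shows that $t_Y$, $\mu$ and $p$ are $o(r)$. Hence $n_X=a+o(r)$ and $q=t_Xa+o(r)$. By~\eqref{eq:orth}, $\scal b{z^+}\le o(r^2)$. In an oblique step,
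\[
\delta\le-t_X\scal\nu{n_X}=-t_X\scal{\nu-b}{a}+o(r^2)=-\scal{\nu-b}{q}+o(r^2)\le o(r^2),
\]
since $\scal\nu q\ge0\ge\scal bq$. Thus $\dist(z^+,Y)=o(r^2)$.

Suppose finally that $\gamma>0$. By~\eqref{eq:normals}, $t_YP_{V^\perp}n_Y=-t_XP_{V^\perp}n_X$. By~\eqref{eq:orth}, $t_Y\norm{P_Vn_Y}=\sigma t_Y\le2\eps t_X$. It follows that
\[
\frac{t_Y}{t_X}\to\gamma,\quad \sigma=O(r),\quad n_Y\to\frac{a_0-a}{\gamma},\quad
\chi\to\gamma,\quad \frac{\Lambda}{t_X}\to\frac2{\alpha^2},\quad \frac{\mu}{t_X}\to\frac{2\gamma}{\alpha^2}.
\]
In particular $\dist(z^+,V)=O(r^3)$ and $w-z^+=\Lambda(a_0+o(1))$. Since $\norm{w-z^+}\le r$,
\[
\Lambda\le(1/\alpha+o(1))r,\qquad \norm{p-z^+}=\mu\sqrt{1-\chi^2}=(2\gamma/\alpha+o(1))t_X\le(\gamma+o(1))r .
\]
Lemma~\ref{lem:step}(ii) also gives $\scal bp=o(r)$. As $\norm{H_X-\frac12\kappa_X\Id}\le\frac12\kappa_X$, we obtain
\[
|\scal b{n_X-a}|=|\scal b{(H_X-\tfrac12\kappa_X\Id)p}|+o(r)\le(\tfrac12\kappa_X\gamma+o(1))r .
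\]
Now~\eqref{eq:orth}, \eqref{eq:distX} and $\scal a{z^+}\le\dist(z^+,X)$ give
\[
\scal b{z^+}\le\Bigl(\frac{\kappa_X\gamma}{2\alpha}+o(1)\Bigr)r^2,\qquad
\frac{\scal{a_0}{z^+}}{\alpha}\le\Bigl(\frac{\kappa_X\gamma^2}{2\alpha}+o(1)\Bigr)r^2 .
\]
Let $S=\{v\in V:\scal{a_0}v\le0,\ \scal bv\le0\}$. Lemma~\ref{lem:fejer} applies to $S$, because $N_{X\cap Y}(0)=V^\perp+\re_+a+\re_+b$. The vectors $a_0/\alpha$ and $b$ are orthonormal, so
\[
r_{k+1}=(1+o(1))\dist(z^+,S)\le(\kappa_X\gamma/\alpha+o(1))r^2 .
\]
To compare this with $\omega$, test~\eqref{eq:EB} at the points $c$. The numerator is $t_X$, and
\[
\dist(c,X\cap Y)\ge\norm{c-z^+}\ge\norm{p-z^+}=(2\gamma/\alpha+o(1))t_X .
\]
Hence $\gamma/\alpha\le1/(2\omega)$, which proves~\eqref{eq:rate}.
\end{proof}

For the opposite inclusion we use~\eqref{eq:Xform}. The term $\eta$ can destroy the sign property, but at most one step in two is lost.

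\begin{theorem}[Two-step quadratic convergence]\label{thm:two}
Let $\aff X\subseteq\aff Y$. Under \textup{(H1)} and \textup{(H2)}, every nonterminating cCRM sequence satisfies $r_{k+2}=O(\eps_kr_k)$. In particular, $r_{k+2}=O(r_k^2)$ under \textup{(H2$'$)}.
\end{theorem}

\begin{proof}
All points of the step lie in $V$, so $n'=\nu_Y(w)$ and $n_Y=\nu_Y(q)$. Hence $\eta=O(\eps r)$. Also $\scal b{z^+}\le\scal{b-n_Y}{z^+-q}\le\eps r$, so $\dist(z^+,Y)\le2\eps r$.

Apply Lemma~\ref{lem:extra} with $C=X$ and $\zeta=z^+-\eta$, and write $D_k=-\scal a{P_Xz^k}$. Part (ii), \eqref{eq:EB} and Lemma~\ref{lem:fejer} give
\begin{equation}\label{eq:depth}
r_{k+1}=O(D_k+\eps_kr_k).
\end{equation}
If $\zeta\in X$, then $\dist(z^+,X)\le\norm\eta$, and so $r_{k+2}\le r_{k+1}=O(\eps r)$. Otherwise $P_X\zeta\in\partial X$ by part (iv), and $D_{k+1}\le|\scal a{P_X\zeta}|+\norm\eta=O(\eps r)$. Now apply~\eqref{eq:depth} at the index $k+1$.
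\end{proof}

The remaining pairs of type I require two more lemmas. The first is the cCRM counterpart of the one-step convergence of the uncentralized method at equal principal angles~\cite[Corollary~4.3]{BCsub}.

\begin{lemma}[A single angle]\label{lem:single}
If $|\Theta|\le1$ and the four projections in~\eqref{eq:step} agree with the projections onto $U$ and $V$, then $z^+=P_Ww$.
\end{lemma}

\begin{proof}
The point $w$ lies in the range of $P_VP_U$, which is the range of $P_VP_UP_V$. Put $w_1=w-P_Ww$, which is nonzero because $w\ne p$. Then $\Theta=\{\theta\}$ and $P_VP_Uw_1=\cos^2\theta\,w_1$. So $q-w$ is a multiple of $w_1$, and~\eqref{eq:Yform} gives $z^+\in P_Ww+\re w_1$. Finally, $n_X$ is orthogonal to $z^+$ and to $P_Ww$, while $\scal{n_X}{w_1}=2t_X\ne0$.
\end{proof}

\begin{lemma}[Nearly collinear steps]\label{lem:line}
If $w$ and $q$ are within $O(\eps r)$ of a subspace of $T_Y$ of dimension at most one, then $z^+=O(\eps r)$.
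\end{lemma}

\begin{proof}
Let the subspace be $\re v$ with $\norm v\in\{0,1\}$. We have $\scal bw=O(\eps r)$, so Lemma~\ref{lem:extra}(i) gives $z^+=\tau v+O(\eps r)$ for some $\tau\in\re$. For $s\in X\cap Y$ we have $\norm s\le\norm{z^+-s}\le\norm{w-s}$, whence $\norm w\le2\dist(w,X\cap Y)$. By~\eqref{eq:EB},
\[
\scal{n_X}{w}\ge\scal{n_X}{w-p}=\dist(w,X)\ge\tfrac14\omega\norm w .
\]
If $|\scal{n_X}v|\le\omega/8$, this forces $\norm{z^+}\le\norm w=O(\eps r)$. Otherwise $\tau=O(\eps r)$, because $\scal{n_X}{z^+}=\scal{n_X}p=O(\eps r)$ by Lemma~\ref{lem:bd}(i).
\end{proof}

\begin{theorem}[Intersections of dimension at most one]\label{thm:low}
Let $(U,V)$ be of type \textup{I(b)}, \textup{I(c)} or \textup{I(d)}, and assume \textup{(H1)} and \textup{(H2)}. Then every cCRM sequence terminates or satisfies $r_{k+1}=O(\eps_kr_k)$. In the latter case it is Q-quadratic under \textup{(H2$'$)}. For type \textup{I(b)} it always terminates.
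\end{theorem}

\begin{proof}
In all three cases $|\Theta|\le1$. Consider a nonterminating sequence. If $0\in\ri X\cap\ri Y$, Lemma~\ref{lem:single} gives $z^+\in X\cap Y$, a contradiction. This settles I(b), where $X\cap Y$ is a single point.

So let $m=1$ and $0\notin\ri X\cap\ri Y$. Choose a unit vector $e\in W$ such that a negative multiple of $e$ lies in $\ri X\cap\ri Y$, and put $\xi=\scal e\cdot$. Then $\xi(\bar\nu_C)>0$ whenever $\bar\nu_C\ne0$. Hence $\xi\ge0$ on normal vectors to $C$ at points near $0$, with equality only on $V_C^\perp$. By Lemma~\ref{lem:step}(ii) and $z^k\to0$,
\[
\xi(z)\ge\xi(x)\ge\xi(w)\ge\xi(c)\ge\xi(y)\ge\xi(z^+)\ge0\qquad(y=p,q).
\]
If $\xi(z)=0$, all four projections agree with those onto the hulls, and Lemma~\ref{lem:single} gives $z^+=0$. This is excluded at every late step, so \emph{$\xi$ is positive at all these points}.

\medskip\noindent\emph{Type I(c).} Here $P_Vy=\xi(y)e$ for $y\in U$, so $\scal bx\ge0$ and $\scal bp\ge0$. By Lemma~\ref{lem:bd}(iii), $w=\xi(x)P_{T_Y}e+O(\eps r)$. Then $\scal bc\ge-O(\eps r)$, and the same lemma gives $q=\frac12(\xi(x)+\xi(p))P_{T_Y}e+O(\eps r)$. Lemma~\ref{lem:line} applies.

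\medskip\noindent\emph{Type I(d).} We work in the three-dimensional space $U+V$.

\emph{Step 1: one boundary is inactive.} Suppose $a=0$. Then $p+n_X^\perp=U$, so $z^+\in X\setminus Y$. Lemma~\ref{lem:extra}(iv) gives $w^+=P_Yz^+\in\partial Y$. Thus $w\in\partial Y$ at every late step, and Lemma~\ref{lem:extra}(ii) with~\eqref{eq:EB} gives the claim.

Suppose next that $w=P_Vx$ and $q=P_Vc$ at every late step, as happens when $b=0$. The tail is then a nonterminating cCRM sequence for $(X,V)$, so we may take $Y=V$. Both $n'$ and $n_Y$ are unit normals to the plane $V$. By Lemma~\ref{lem:step}(i), both have negative inner product with $n_X$. Hence $n'=n_Y$ and $\eta=0$. Since $z^+\in V\setminus X$, Lemma~\ref{lem:extra}(iv) gives $x^+\in\partial X$, and we conclude as before.

\emph{Step 2: coordinates.} Now let $a,b\ne0$. Since $\scal ax\le0<\xi(x)$, the vector $a$ is not parallel to $e$, and likewise neither is $b$. Choose unit vectors $f\in U\cap e^\perp$ and $g\in V\cap e^\perp$ with $\scal af<0$ and $\scal bg<0$. Put $h=\scal fg\in(-1,1)$. In the coordinates $\xi e+\varphi f+\psi g$,
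\[
P_U(\xi,\varphi,\psi)=(\xi,\varphi+h\psi,0),\qquad P_V(\xi,\varphi,\psi)=(\xi,0,h\varphi+\psi).
\]
Positivity of $\xi$ forces $\varphi(x),\varphi(p),\psi(w)>0$.

The line $T_X$ is spanned by $u=e+sf$ for some $s>0$. Each $y\in\{x,p\}$ can be written as
\begin{equation}\label{eq:uf}
y=\xi(y)u+tf,\qquad t=\scal ay/\scal af\ge0,
\end{equation}
and $t=O(\eps r)$ if $y\in\partial X$. Suppose that $\scal bu<0$. Then $\scal bf<0$, so $\scal by/\norm y$ is bounded above by a negative constant. Lemma~\ref{lem:bd}(ii) gives $P_Vx,P_Vp\in Y$. Hence $w=P_Vx$ and $P_Vc\in Y$, and Step 1 applies. We may therefore assume $\scal bu\ge0$.

\emph{Step 3: if $x\in\partial X$ or $w\in\partial Y$, then $z^+=O(\eps r)$.} In either case $\dist(w,T_Y)=O(\eps r)$. This follows from~\eqref{eq:uf} and Lemma~\ref{lem:bd}(iii) in the first case, and from Lemma~\ref{lem:bd}(i) in the second. If $p\in\partial X$, then $\scal bp\ge-O(\eps r)$ by~\eqref{eq:uf}. If not, then $p=P_Uw$ and
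\[
\scal bp=\scal bw-(1-h^2)\psi(w)\scal bg\ge\scal bw\ge-O(\eps r).
\]
So $\scal bc\ge-O(\eps r)$, and $\dist(q,T_Y)=O(\eps r)$ by Lemma~\ref{lem:bd}(iii). Since $T_Y$ is a line, Lemma~\ref{lem:line} applies.

\emph{Step 4: $x^+\in\partial X$ or $w^+\in\partial Y$.} Suppose not, so that $x^+=P_Uz^+$ and $w^+=P_Vx^+$. From $\psi(w^+)=h\varphi(x^+)$ we get $h>0$. We have $\varphi(n_Y)=\varphi(p)/(2t_Y)>0$, so Lemma~\ref{lem:extra}(i) with $C=Y$ gives $\varphi(z^+)\le0$. As $\varphi(x^+)>0$, it follows that $\psi(z^+)>0$.

If the step is oblique at $Y$, Lemma~\ref{lem:extra}(iii) gives
\[
\scal\nu{w^+-q}=\scal\nu{z^+-q}-(1-h^2)\psi(z^+)\scal\nu g>0,
\]
which contradicts $w^+\in Y$.

If the step is flat at $Y$, then $q=\frac12(w+P_Vp)$, and
\begin{equation}\label{eq:beyond}
z^+=P_Vp+\tfrac12(\rho-1)(P_Vp-w)\in V .
\end{equation}
We must have $p\in\partial X$, since otherwise $z^+\in U$ and $\psi(z^+)=0$. Write $\nu_X(p)=a_1e+a_2f$ with $a_1>0>a_2$, and define an affine function on $V$ by
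\[
\ell=a_1\xi+(a_2/h)\psi-\scal{\nu_X(p)}{p}.
\]
For $y\in U$ we have $\ell(P_Vy)=\scal{\nu_X(p)}{y-p}$. Thus $\ell(P_Vp)=0$ and $\ell(P_Vx)\le0$. The vector $P_Vx-w$ is zero or a positive multiple of $\nu_Y(w)$, so it has $\xi\ge0\ge\psi$. Hence $\ell(w)\le0$. By~\eqref{eq:beyond} and $\rho\ge1$, we get $\ell(z^+)\ge0$. But then
\[
\scal{\nu_X(p)}{x^+-p}=\ell(z^+)+a_2(h-1/h)\psi(z^+)>0,
\]
which contradicts $x^+\in X$. So Step 3 applies at every late step.
\end{proof}

\section{Examples and applications}\label{sec:examples}

We now show that the orders $\sqrt2$ and $1$ occur for \emph{every} pair of types II and III, respectively. All sets constructed below have $\mathcal C^\infty$ or empty relative boundaries.

\begin{theorem}[Order exactly $\sqrt2$]\label{thm:sqrt}
Let $(U,V)$ be of type \textup{II}. There are closed convex sets with $\aff X=U$ and $\aff Y=V$, satisfying \textup{(H1)} and \textup{(H2$'$)}, and a cCRM sequence for which both $r_{2j+1}/r_{2j}^2$ and $r_{2j+2}/r_{2j+1}$ have finite positive limits. This sequence is not superlinear, and $\log(1/r_k)\asymp2^{k/2}$.
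\end{theorem}

\begin{proof}
Take orthonormal vectors $e_1,e_2\in U$ and $e_3\in V\cap U^\perp$, and write $v_i=\scal{e_i}v$. Put
\[
X=\{v\in U:v_2\le0\},\qquad Y=\{v\in V:G(v)\le0\},\qquad G(v)=v_1-v_2+v_3+\tfrac12(v_1-v_3)^2 .
\]
The point $-\frac12e_1-\frac14e_2$ lies in both relative interiors. The iteration preserves $\spn\{e_1,e_2,e_3\}$, which we identify with $\re^3$. Put $A=(1,-1,1)$ and $l(v)=v_1-v_3$, so that $\nabla G(v)=(1+l(v),-1,1-l(v))$. By Lemma~\ref{lem:bd}(iii),
\[
P_Yv=v-\tfrac13\scal AvA+O(\norm v^2)\qquad\text{when }\scal Av\ge0 .
\]

Suppose that $x=P_Xz=\tau e_1$ with $\tau>0$ small. Then $p=(w_1,0,0)$ and, up to errors $O(\tau^2)$,
\[
w=\tfrac\tau3(2,1,-1),\qquad c=\tfrac\tau6(4,1,-1),\qquad q=\tfrac{5\tau}{18}(2,1,-1),\qquad l(w)=\tau,\qquad l(q)=\tfrac56\tau .
\]
Since $x-w$ is parallel to $\nabla G(w)$, the vector $n_X$ is exactly parallel to $B=(0,-1,1-l(w))$. The vector $n_Y$ is parallel to $\nabla G(q)$. Put
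\[
N=B\times\nabla G(q)=\bigl(l(q)-l(w),\ (1-l(w))(1+l(q)),\ 1+l(q)\bigr).
\]
By Lemma~\ref{lem:step}(ii) and $G(q)=0$,
\begin{align*}
\scal{\nabla G(q)}{z^+}&=\scal{\nabla G(q)}q=\tfrac12l(q)^2=\tfrac{25}{72}\tau^2+O(\tau^3),\\
\scal B{z^+}&=\scal Bp=0,\\
\scal N{z^+}&=\scal Np=(l(q)-l(w))w_1=-\tfrac19\tau^2+O(\tau^3).
\end{align*}
The rows of this system are within $O(\tau)$ of the independent vectors $(1,-1,1)$, $(0,-1,1)$ and $(0,1,1)$. With $s=\tau^2/72$, we obtain
\[
z^+=s(25,-4,-4)+O(\tau^3).
\]

The second coordinate is negative, so the next step starts in $\ri X$. Up to errors $O(\tau^3)$,
\[
x^+=s(25,-4,0),\quad w^+=\tfrac s3(46,17,-29),\quad p^+=\tfrac s3(46,0,0),\quad c^+=\tfrac s6(92,17,-29).
\]
In particular $c^+\notin X\cup Y$. The point $z^{++}=T(z^+)$ is the projection of $c^+$ onto the intersection of the two bisectors. These planes pass within $O(\tau^4)$ of the origin, and they have normals $(0,17,-29)+O(\tau)$ and $A+O(\tau)$. The vector $d=(12,29,17)$ is orthogonal to both limiting normals. Since $\scal{c^+}{d}=184s+O(\tau^3)$ and $\norm d^2=1274$,
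\[
z^{++}=\tfrac{184}{1274}\,s\,d+O(\tau^3).
\]
Now the second coordinate is positive. So $P_Xz^{++}=\tau'e_1$, with $\tau'=\frac{46}{1911}\tau^2+O(\tau^3)$, and $0<\tau'<\tau/2$ for small $\tau$.

Starting at $z^0=\tau_0e_1$ with $\tau_0>0$ small, the pattern repeats forever and $z^k\to0$. The formulas for $z^+$, $z^{++}$ and $\tau'$ give the two limits. In particular, $r_{2j+2}/r_{2j+1}\to184/\sqrt{1274\cdot657}\approx0.201$.
\end{proof}

For type III we use a zigzag between two directions. This mechanism is familiar from steepest descent~\cite{Akaike}, and a two-angle configuration is also the worst case for the uncentralized method on subspaces~\cite{BCsub}. Our task is to produce the zigzag when the hulls do not supply two angles. We do so by placing it on the relative boundaries.

Let $E_1,E_2$ be orthogonal planes through the origin. Let $u_i,v_i\in E_i$ be unit vectors with $\scal{u_i}{v_i}=c_i$, where $0<c_2<c_1<1$. Put $U_0=\spn\{u_1,u_2\}$, $V_0=\spn\{v_1,v_2\}$, and
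\[
s_i=\sqrt{1-c_i^2},\qquad\hat u_i=(v_i-c_iu_i)/s_i,\qquad\hat v_i=(u_i-c_iv_i)/s_i .
\]
The unit vectors $\hat u_i\perp U_0$ and $\hat v_i\perp V_0$ satisfy $\scal{\hat u_i}{\hat v_i}=-c_i$.

\begin{lemma}[Zigzag]\label{lem:zig}
Let $X\supseteq U_0$ and $Y\supseteq V_0$ be closed convex cones with
\begin{equation}\label{eq:polar}
c_2\hat u_1\pm c_1\hat u_2\in X^\circ,\qquad\hat v_1\pm\hat v_2\in Y^\circ .
\end{equation}
Then
\[
z^k=\vartheta^k\Bigl(\frac{v_1}{c_1s_1}+(-1)^k\frac{v_2}{c_2s_2}\Bigr),\qquad
\vartheta=\frac{c_1^2c_2^2(c_1^2-c_2^2)}{c_1^2s_1^2+c_2^2s_2^2}\in(0,1),
\]
is a cCRM sequence. For fixed $c_2$, we have $\vartheta\to1$ as $c_1\to1$.
\end{lemma}

\begin{proof}
Take a step for the pair $(U_0,V_0)$ from $z_\pm=v_1/(c_1s_1)\pm v_2/(c_2s_2)$. The residuals are
\begin{align*}
z_\pm-x&=\hat u_1/c_1\pm\hat u_2/c_2,& x-w&=\hat v_1\pm\hat v_2,\\
w-p&=c_1\hat u_1\pm c_2\hat u_2,& c-q&=\tfrac12(c_1^2\hat v_1\pm c_2^2\hat v_2).
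\end{align*}
By~\eqref{eq:polar} and $c_2<c_1$, those on the left lie in $X^\circ$ and those on the right lie in $Y^\circ$. Each is orthogonal to the corresponding projected point. Hence this is also the step for $(X,Y)$.

Since $n_Y\perp q-w$, formula~\eqref{eq:Yform} puts $z^+$ on the line through $w$ and $q$. So for some $t$,
\[
z^+=c_1^2(1-ts_1^2)\frac{v_1}{c_1s_1}\pm c_2^2(1-ts_2^2)\frac{v_2}{c_2s_2}.
\]
The condition $\scal{z^+}{w-p}=\scal p{w-p}=0$ reads $c_1^2(1-ts_1^2)+c_2^2(1-ts_2^2)=0$. Its solution has $t>0$ and $c_1^2(1-ts_1^2)=\vartheta$, so $\vartheta<1$ and $T(z_\pm)=\vartheta z_\mp$. The claim follows because $T$ is positively homogeneous.
\end{proof}

\begin{theorem}[Order exactly one]\label{thm:linear}
Let $(U,V)$ be of type \textup{III}. There are sets $X$ and $Y$ satisfying \textup{(H1)}, where $X$ is $U$ or a closed half-space of $U$ and $Y$ is $V$ or a closed half-space of $V$, and a cCRM sequence with $r_k=\vartheta^kr_0>0$ for some $\vartheta\in(0,1)$. If $m\ge1$, then $\vartheta$ can be taken arbitrarily close to $1$.
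\end{theorem}

\begin{proof}
\emph{Suppose that $\Theta\ne\emptyset$.} Choose principal vectors $u_2\in U$, $v_2\in V$ for the largest angle in $\Theta$. Then $\hat u_2\perp U$ and $\hat v_2\perp V$. The plane $E_2$ is orthogonal to $W$ and invariant under $P_U$ and $P_V$. Given unit vectors $u_1\in U\cap E_2^\perp$ and $v_1\in V\cap E_2^\perp$ with $c_1\in(c_2,1)$, the sets
\[
X=\{v\in U:\scal{\hat u_1}v\le0\},\qquad Y=\{v\in V:\scal{\hat v_1}v\le0\}
\]
satisfy the hypotheses of Lemma~\ref{lem:zig}. It remains to choose $u_1,v_1$ so that (H1) holds.

If $m=0$, then $|\Theta|\ge2$. Take principal vectors for another angle in $\Theta$. Then $X=U$ and $Y=V$.

If $m\ge2$, take $u_1,v_1\in W$ with any $c_1\in(c_2,1)$. The point $-(u_1+v_1)$ satisfies both inequalities strictly.

If $m=1$, write $W=\re e$ with $\norm e=1$. Both hulls have dimension at least two. Since the pair is not of type I(d), one of them has dimension at least three. The requirements on $u_1,v_1$ are symmetric, so suppose that $\dim U\ge3$. Take a unit vector $u_1\in(U\cap E_2^\perp)\setminus W$ close to $e$. Put $c_1=\norm{P_Vu_1}$ and $v_1=P_Vu_1/c_1$. Then $c_1<1$ is as close to $1$ as we wish, and $Y=V$. Moreover $s_1\scal{\hat u_1}e=(1/c_1-c_1)\scal{u_1}e>0$, so $-e\in\ri X\cap\ri Y$.

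\emph{Suppose that $\Theta=\emptyset$.} Then $m\ge2$, and the spaces $U\cap W^\perp$ and $V\cap W^\perp$ are nonzero and mutually orthogonal. We first work in a model space $E=E_1\oplus E_2\cong\re^4$, with any $0<c_2<c_1<1$. Put
\[
A=c_1\hat u_1+c_2\hat u_2,\qquad B=\hat v_1-\hat v_2,\qquad X_0=U_0-\re_+A,\qquad Y_0=V_0-\re_+B .
\]
These cones satisfy~\eqref{eq:polar}. Since $U_0\cap V_0=\{0\}$, the map $v\mapsto(P_{U_0^\perp}v,P_{V_0^\perp}v)$ is a bijection from $E$ onto $U_0^\perp\times V_0^\perp$, with complements taken in $E$. The preimage of $(-A,-B)$ lies in $\ri X_0\cap\ri Y_0$. The hulls of $X_0$ and $Y_0$ are hyperplanes of $E$ with normals $c_2\hat u_1-c_1\hat u_2$ and $\hat v_1+\hat v_2$, and these normals are orthogonal.

Choose a plane $W_0\subseteq W$ and unit vectors $f\in U\cap W^\perp$, $g\in V\cap W^\perp$. By the orthogonality just noted, we can identify $E$ isometrically with $W_0\oplus\re f\oplus\re g$ so that $\aff X_0=W_0\oplus\re f$ and $\aff Y_0=W_0\oplus\re g$. Then $X=X_0+(U\cap E^\perp)$ and $Y=Y_0+(V\cap E^\perp)$ satisfy (H1) and the hypotheses of Lemma~\ref{lem:zig}.
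\end{proof}

\begin{example}[Semidefinite feasibility]\label{ex:sdp}
Consider the problem, discussed in~\cite{BC}, of finding a symmetric matrix $M\succeq0$ in an affine subspace $L$ with $\norm{M-\hat M}_F\le R$. Assume that some positive definite matrix in $L$ satisfies the norm constraint strictly. A formulation with equal hulls requires projections onto the intersection of the semidefinite cone with $L$, which in general need an inner iteration. Take instead
\[
X=\{M:M\succeq0\},\qquad Y=\{M\in L:\norm{M-\hat M}_F\le R\}.
\]
Then $P_X$ costs one eigendecomposition, and $P_Y$ is explicit because $Y$ is a ball in $L$. If the limit has corank at most one, (H2$'$) holds. Theorem~\ref{thm:main} then gives termination or Q-quadratic convergence, also when the cone and ball constraints are both active.
\end{example}

\section{Discussion}\label{sec:disc}

When $\dim(X\cap Y)\ge2$, the classification depends only on inclusion. The worst-case order is $2$ if $\aff Y\subseteq\aff X$, it is $\sqrt2$ if $\aff X\subsetneq\aff Y$, and it is $1$ otherwise. The labelling of the sets therefore matters: exchanging the two sets of Theorem~\ref{thm:sqrt} makes every nonterminating sequence Q-quadratic. When the projections allow it, all equality constraints should be placed in $Y$.

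Type II requires $\dim(U+V)\ge3$, and type III requires $\dim(U+V)\ge4$. So under (H1) and (H2$'$), with no assumption on the hulls, cCRM is at least Q-quadratic in the plane and at least two-step quadratic in $\re^3$. Linear convergence first becomes the worst case in $\re^4$.

The estimates in terms of $\eps_k$ also cover intermediate smoothness. If the relative normals are H\"older continuous with exponent $\beta\in(0,1]$, then $r_{k+1}=O(r_k^{1+\beta})$ for type I and $r_{k+2}=O(r_k^{1+\beta})$ for type II.

The classification concerns the worst case for given hulls, and particular sets of types II and III can give faster convergence. We do not claim that the constant in~\eqref{eq:rate} is optimal.

\end{document}
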